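# Competition Across Layers: The Value and the Cost of Choosing All Experts Jointly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competition routes a token, one layer at a time, to the $K$ of $N$ experts with the highest neural response. We ask how much response is lost by deciding the layers separately, and how many expert evaluations are needed to recover it. We answer both questions for wide residual networks with independent Gaussian weights and centered hidden units, which include linear and SwiGLU experts. Let $L$ be the depth and $\beta$ the fraction of the residual stream that one layer replaces. When $\beta L\to\infty$, the best path earns $\sqrt{2\log\binom NK}$ standard deviations per layer. For $N=4$ and $K=2$, this is about twice what layer-wise competition earns. Any value strictly between the two costs $\exp(\Theta(1/\beta))$ competitions per layer for one-pass searches such as beam search, and $\Theta(1/\beta)$ for arbitrary graph traversals. With backpropagation to the gates, a number of passes independent of $L$ and $\beta$ suffices.

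## 1 Introduction

A sparse mixture of experts (SMoE) enlarges a network while running only a few of its modules on each token, so much depends on how those modules are picked. Nguyen et al. [1] pick them by *competition*: all experts in a layer process the token, and the strongest responses win. They analyze the sample efficiency of a single such layer.

In a deep network this rule is greedy, because the winners of one layer change the input on which all later experts compete. The conclusion of [1] notes this and suggests a graph traversal through the depth. It does not ask what such a traversal could gain or must cost. Neither is evident, since there are exponentially many paths and one layer of a residual network barely moves the token.

This work determines both for wide networks at initialization, taking the total response of the selected experts as the objective. Consider the depth scaling $\beta=\theta/L$, where $\theta$ is a large constant. Closing a fixed fraction of the gap between layer-wise competition and the optimum then has the following cost.

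| Type of search | Total number of layer evaluations |
|---|---|
| One pass through the depth, such as beam search | $\exp(\Theta(L))$ |
| Any traversal that reads the scores | $\Theta(L^2)$ |
| Traversal with backpropagation to the gates | $\Theta(L)$ |

We make three contributions. First, we compute the value of cross-layer competition. Second, we give an algorithm that attains it by sharpening a stochastic router at every layer on a precomputed schedule. Lastly, we prove lower bounds showing that the costs in the table have the right order.

## 2 Cross-Layer Competition

Sections 2.1 and 2.2 define the network and the objective. Section 2.3 gives their wide limit, and Section 2.4 presents the algorithm.

### 2.1 Background

Fix $1\le K<N$. The network has width $d$ and $L$ layers of $N$ experts each. An expert is

$$g(x,W)=d^{-1/2}\,W^{\rm out}\big(\varphi(W^{\rm in}_kx)\big)_{k=1}^d,\qquad W^{\rm in}_k\in\mathbb R^{n_0\times d},\quad W^{\rm out}\in\mathbb R^{d\times d}.$$

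All weights of all experts are independent standard Gaussians. The hidden unit $\varphi:\mathbb R^{n_0}\to\mathbb R$ is smooth, and each of its derivatives is polynomially bounded. We assume $\mathbb E\varphi(X)^2=1$ and $\mathbb E\varphi(X)=0$ for standard Gaussian $X$, and call the latter condition *centering*. After scaling, this covers linear experts, tanh experts, and SwiGLU experts, for which $\varphi(z,z')\propto z'\,\mathrm{SiLU}(z)$.

Start from a unit vector $x_0$. As in [1], the score of expert $i$ in layer $l$ is

$$s_{l,i}=\frac1d\sum_{k=1}^d\kappa\big(g(x_{l-1},W_{l,i})_k\big),\qquad \kappa=\mathrm{softplus}.$$

Given a set $S_l$ of $K$ experts, the layer returns

$$x_l=\mathrm{Norm}\Big(x_{l-1}+\frac{\alpha}{\sqrt d}\sum_{i=1}^N\Big[\frac{s_{l,i}\mathbf 1\{i\in S_l\}}{\sum_{j\in S_l}s_{l,j}}+\frac{e_{l,i}}{\sqrt K}\Big]g(x_{l-1},W_{l,i})\Big),$$

where $\mathrm{Norm}(x)=x/|x|$ and $\alpha>0$. The gate offsets $e_l$ are zero, and appear only so that we can differentiate with respect to them. We write $\beta=\alpha^2/(K+\alpha^2)\in(0,1)$.

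### 2.2 Routing via Cross-Layer Competition

Encode the choice in layer $l$ by the gate $\sigma_l=K^{-1/2}\mathbf 1_{S_l}+e_l$. At zero offset, it ranges over a set $\Sigma$ of $M=\binom NK$ unit vectors. We call $\sigma\in\Sigma^L$ a *path*. Put $\bar\kappa(v)=\mathbb E\kappa(\sqrt vX)$ and

$$Z^{(d)}_{l,i}(\sigma)=\frac{\sqrt d\,(s_{l,i}-\bar\kappa(1))}{\varsigma},\qquad H^{(d)}(\sigma)=\sum_{l=1}^L\langle\sigma_l,Z^{(d)}_l(\sigma)\rangle,$$

where the constant $\varsigma$ is defined below. The vector $Z_l^{(d)}$ depends only on $\sigma_1,\dots,\sigma_{l-1}$.

Up to an increasing affine map, $H^{(d)}$ is the total score of the selected experts. *Layer-wise competition* maximizes its terms one after another. *Cross-layer competition* maximizes the sum.

### 2.3 The Wide Limit

Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $qI$, and write $\mathrm{Cov}_q(f)=\mathrm{Cov}(f(X),f(X'))$. Define

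$$\psi(q)=\mathbb E[\varphi(X)\varphi(X')],\qquad \varsigma^2\xi(q)=\mathrm{Cov}_{\psi(q)}(\kappa)+\bar\kappa'(1)^2\,\mathrm{Cov}_q(\varphi^2),$$

with $\varsigma>0$ chosen so that $\xi(1)=1$. By the Hermite expansion, $\psi$ and $\xi$ are power series with nonnegative coefficients summing to one, and they are smooth on $[-1,1]$. We extend them smoothly to $\mathbb R$. Centering gives $\psi(0)=\xi(0)=0$, and hence

$$\psi(q)\le q,\qquad \xi(q)\le q\qquad(0\le q\le1).\tag{1}$$

For $a,u\in\mathbb R^L$, set $q_0=1$ and

$$q_l=\exp(-\beta u_l)\big[(1-\beta)q_{l-1}+\beta a_l\psi(q_{l-1})\big],\qquad \Xi(a,u)=\sum_{l=1}^La_l\,\xi(q_{l-1}).\tag{2}$$

For two gate sequences $\sigma,\tau$, we evaluate (2) at

$$a_l=\langle\sigma_l,\tau_l\rangle,\qquad u_l=\tfrac1{2\beta}\log\big[(1-\beta+\beta|\sigma_l|^2)(1-\beta+\beta|\tau_l|^2)\big].$$

On paths, $u=0$ and $a\in[0,1]^L$. We abbreviate $\Xi(a)=\Xi(a,0)$ and $\partial_l=\partial/\partial a_l$.

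**Proposition 2.1.** *As $d\to\infty$, the scores $Z^{(d)}_{l,i}$ and their first gate derivatives, taken at all paths, converge jointly in law to centered Gaussian fields $Z_{l,i}$ and their derivatives. The fields are independent over $(l,i)$, and*

$$\mathbb E Z_{l,i}(\sigma)Z_{l,i}(\tau)=\xi(q_{l-1}).$$

*The scores $Z^{(d)}_{l,i}$ are bounded in $L^2$. In particular, $H^{(d)}$ converges to a centered Gaussian field $H$ with covariance $\Xi(a,u)$.*

Appendix A.5 gives the proof. From now on we work with the limit fields.

### 2.4 The Scheduled Router Algorithm

**Routers.** Let $\mathcal V\subset\mathbb R^N$ be the space of vectors with zero sum. A bar over a vector denotes projection onto $\mathcal V$. A logit vector $y\in\mathcal V$ defines the distribution $\mu_y(\pi)\propto\exp\langle y,\pi\rangle$ on $\Sigma$, whose mean we call $m(y)$. The logits of each layer will follow

$$dy=\bar m(y)\,d\gamma+dB,\qquad y(0)=0,\tag{3}$$

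where $B$ is a standard Brownian motion in $\mathcal V$. Put $F(\gamma)=\mathbb E|m(y(\gamma))|^2$.

**Schedule.** Given $\lambda>0$, compute offline

$$v^0=0,\qquad \gamma^j_l=\lambda^2v^j_l,\qquad a^j_l=F(\gamma^j_l),\qquad v^{j+1}_l=\partial_l\Xi(a^j).\tag{4}$$

**Probes.** The effect of layer $l$ on a path $\tau$ is measured by a vector $h_l(\tau)\in\mathcal V$. We use either the *switch probe* or the *gradient probe*:

$$h_l(\tau)=c_\Sigma\sum_{\pi\in\Sigma}\bar\pi\,H(\tau^{l\to\pi})\qquad\text{or}\qquad h_l(\tau)=\overline{\nabla_{\tau_l}H(\tau)}.$$

Here $\tau^{l\to\pi}$ is $\tau$ with its $l$-th gate replaced by $\pi$. By permutation symmetry, $\sum_\pi\bar\pi=0$, and we can choose $c_\Sigma$ so that $c_\Sigma\sum_\pi\bar\pi\bar\pi^\top=I_{\mathcal V}$. All $L$ switch probes take $ML$ forward passes. All $L$ gradient probes take one forward and one backward pass.

**Algorithm.** Fix integers $T,R\ge1$ and $\delta>0$, and set $h^0=0$. Round $j=1,\dots,T$ has four steps.

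1. Draw paths $\tau^{j,1},\dots,\tau^{j,R}$, sampling each gate of layer $l$ independently from $\mu_{y_l(\gamma^{j-1}_l)}$.
2. Compute $h^j=R^{-1}\sum_rh(\tau^{j,r})$ and $z^j=h^j-h^{j-1}+\sqrt\delta\,\zeta^j$, where $\zeta^j\in\mathcal V^L$ is fresh standard Gaussian noise.
3. Use (2) to compute the covariance $\Gamma$ that $(z^1,\dots,z^j)$ would have if the sampled paths had been fixed in advance. Take its Cholesky factorization $\Gamma=\Lambda\Lambda^\top$, in a fixed orthonormal basis of $\mathcal V$, and set $(w^1,\dots,w^j)=\Lambda^{-1}(z^1,\dots,z^j)$. This leaves $w^1,\dots,w^{j-1}$ unchanged.
4. For each $l$, extend $B_l$ over $[\gamma^{j-1}_l,\gamma^j_l]$ by a Brownian bridge with total increment $(\gamma^j_l-\gamma^{j-1}_l)^{1/2}w^j_l$. Advance $y_l$ by (3).

The output $\hat\sigma=\tau^{T+1,1}$ is one more path drawn as in step 1. Only step 2 evaluates experts. The cost of the other steps does not depend on the width.

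## 3 Guarantees for Cross-Layer Competition

**Problem setting.** The prefixes of paths form an $M$-ary tree. *Opening* a prefix of length $l-1$ means holding the competition of layer $l$ there, which reveals $Z_l\in\mathbb R^N$. A prefix can be opened only if it is empty or its parent has been opened.

A *traversal* is an adaptive, possibly randomized procedure that opens prefixes and returns a path $\hat\sigma$ whose proper prefixes it has opened. It has *budget* $Q\ge1$ if it opens at most $QL$ prefixes. Other computation is unrestricted.

A traversal is *one-pass* if it opens prefixes in nondecreasing order of length. This includes beam search with any pruning rule based on the scores. A *gradient traversal* may also differentiate the response collected along an opened stretch of layers with respect to the gates of that stretch. It is charged one opening per layer for doing so.

Define

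$$b=\mathbb E\max_{\pi\in\Sigma}\langle\pi,X\rangle\quad\big(X\sim\mathcal N(0,I_N)\big),\qquad\lambda_*=\sqrt{2\log M}.$$

In the three theorems, $C$ depends only on $(N,K,\varphi)$, and $C_\varepsilon$ may also depend on $\varepsilon>0$.

**Theorem 3.1 (Value).** *Layer-wise competition has expected response $bL$. For all $\beta$ and $L$,*

$$\mathbb E\max_\sigma H(\sigma)\le\min\{\lambda_*,\ b+C\sqrt{\beta L}\}\,L.$$

*If $\beta L\ge C_\varepsilon$, then $\mathbb E\max_\sigma H(\sigma)\ge(\lambda_*-\varepsilon)L$.*

**Theorem 3.2 (Sufficient budgets).** *If $\beta L\ge C_\varepsilon$, then $\mathbb EH(\hat\sigma)\ge(\lambda_*-\varepsilon)L$ is achieved by each of the following:*

- *(a) a one-pass traversal with budget $\exp(C_\varepsilon/\beta)$;*
- *(b) a traversal with budget $C_\varepsilon/\beta$;*
- *(c) a gradient traversal with budget $C_\varepsilon$.*

**Theorem 3.3 (Necessary budgets).** *For all $\beta$ and $L$, every traversal without gradients and with budget $Q$ satisfies*

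$$\mathbb EH(\hat\sigma)\le\big(b+C(\beta Q)^{1/4}\big)L.$$

*If it is one-pass, the same bound holds with $\log(3Q)$ in place of $Q$.*

The proofs are in Appendix A. We add four comments.

*(i) Size of the gain.* Layer-wise competition is asymptotically optimal when $\beta L\to0$. It loses a constant factor when $\beta L\to\infty$. For $N=4$ and $K=2$, as in the vision-language model of [1], $b\approx0.938$ and $\lambda_*\approx1.893$.

*(ii) Cost of the gain.* Fix a target per layer in $(b,\lambda_*)$, and take $\beta$ small and $\beta L$ large. The least budgets of the three kinds of search are then $\exp(\Theta(1/\beta))$, $\Theta(1/\beta)$ and $\Theta(1)$. Thus a small fixed gain has the same order of cost as almost the whole gain. If $\beta=L^{-c}$ with $0<c<1$, beam search of any polynomial width earns at most $b+o(1)$ per layer.

*(iii) Finite width.* The procedures of Theorem 3.2 can be run on the network itself. For the scheduled router, the probability of each output is continuous in the scores and their derivatives. For exhaustive and layer-wise search, it is continuous away from ties, which have probability zero in the limit. By Proposition 2.1, the expected responses therefore converge as $d\to\infty$ to those in the limit model.

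*(iv) Centering is necessary for the value $\lambda_*$.* If $\mathbb E\varphi\ne0$, as for softplus hidden units, then $\xi(0)>0$. The proofs of Proposition 2.1 and Theorem 3.3 still apply. However, each $Z_l$ now has an independent summand $\sqrt{\xi(0)}X_l$ that does not depend on the path. Bound the maximum by a log-sum-exp and apply Jensen's inequality given these summands. This gives

$$\frac1L\,\mathbb E\max_\sigma H\le\frac1{\lambda_*}\mathbb E\log\sum_{\pi}\exp\big(\lambda_*\sqrt{\xi(0)}\langle\pi,X\rangle\big)+\frac{\lambda_*}2(1-\xi(0)).$$

The right side does not depend on $\beta$ or $L$. It is smaller than $\lambda_*$ by the strict form of Jensen's inequality.

## 4 Related Work

### 4.1 Sparse Mixture of Experts

Competition routing is due to Pham et al. [2] and Nguyen et al. [1]. Their theory concerns estimation of a single mixture, as do recent results on Top-$K$ routers [3, 4]. Kariyama and Koyama [5] compare greedy and beam search over expert paths experimentally, with a hindsight likelihood objective. We know of no earlier result on the value or the search cost of cross-layer competition. Proposition 2.1 adapts the standard kernel recursion for wide random networks [6].

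### 4.2 Search in Random Landscapes

Pemantle [7] studies the cost of finding good paths in branching random walks. Addario-Berry and Maillard [8] find the algorithmic threshold of the continuous random energy model, and we borrow their blockwise exhaustive search for Theorem 3.2(a). In those models, paths have independent increments once they split. Here they stay correlated for about $1/\beta$ layers, and this produces the separation in Theorems 3.2 and 3.3.

Our algorithm is a form of incremental message passing [9, 10, 11], and its analysis uses Gaussian conditioning as in Bolthausen [12]. The closest result is that of Huang and Sellke [13]. They treat a fixed number of spherical species and reach a variational threshold that need not be the optimum. Here every layer is its own discrete species, the optimum is reached, and the query cost is tight. Equation (3) is Eldan's stochastic localization [14], and its entropy identity goes back to Duncan [15].

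The schedule succeeds because residual depth acts like spatial coupling in coding theory [16]. Our conserved quantity is modeled on the potential arguments of [17, 18]. The idea of using coupling for optimization appears in the lossy compression scheme of Aref, Macris and Vuffray [19], supported there by simulations and the cavity method.

## 5 Conclusion

In deep, wide networks with random centered experts, competing across layers increases the standardized response by a constant factor. For small residual steps, beam search cannot collect this gain at subexponential cost, while a bounded number of forward and backward passes can.

The results have limits. They concern independent random weights and a constant residual scale, with the width tending to infinity first. They measure neural response, and make no claim about task loss or about trained or upcycled experts. We have not optimized $C_\varepsilon$, which may be large.

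## A Proof of Theoretical Results

### A.1 Preliminaries

We use the following standard facts [20, 21].

- A $\sqrt v$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance proxy $v$.
- For $n$ variables with variance proxy $v$ and means at most $m$, the expected maximum is at most $m+\sqrt{2v\log n}$.
- (Sudakov–Fernique.) Of two centered Gaussian processes, one whose increments all have larger variance has the larger expected supremum.
- (Efron–Stein.) If changing any one of $L$ independent arguments changes a function by at most $c$, then its variance is at most $Lc^2$.

**Lemma A.1.** *Let $G$ be a standard Gaussian matrix independent of a seed $\omega$. Let $U_1,U_2,\dots$ be orthonormal vectors and put $w_n=GU_n$. Suppose that $U_n$ is a function of $(\omega,w_1,\dots,w_{n-1})$. Then the $w_n$ are i.i.d. standard Gaussian and independent of $\omega$, and*

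$$\mathbb E[G\mid\omega,w_1,\dots,w_n]=\sum_{i\le n}w_iU_i^\top.$$

*Proof.* We show by induction that, given $(\omega,w_1,\dots,w_n)$, the restriction of $G$ to $\{U_1,\dots,U_n\}^\perp$ is standard Gaussian. Under this conditioning, $U_{n+1}$ is a fixed unit vector in that subspace. Hence $w_{n+1}$ is standard Gaussian and independent of the restriction to the remaining subspace. ∎

**Lemma A.2.** *Along (3), $m(y(\gamma))$ is a martingale, and $F$ is nondecreasing and 1-Lipschitz. The function $J(\gamma)=\int_0^\gamma(1-F)$ satisfies*

$$J(\gamma)=\mathbb E\langle m(y(\gamma)),B(\gamma)\rangle,\qquad\lambda_*^2-2\sqrt{MK(1-F(\gamma))}\le J(\gamma)\le\lambda_*^2.$$

*Proof.* Since $|\pi|=1$ and $\pi-m\in\mathcal V$, Itô's formula gives $d\mu(\pi)=\mu(\pi)\langle\pi-m,dB\rangle$. Thus $dm=\mathrm{Cov}(\mu)\,dB$, where $\operatorname{tr}\mathrm{Cov}(\mu)=1-|m|^2$. This gives $F'=\mathbb E\|\mathrm{Cov}(\mu)\|_F^2\in[0,1]$ and the identity for $J$.

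The entropy of $\mu$ has drift $-\frac12(1-|m|^2)$, so $J=2\log M-2\,\mathbb E\,\mathrm{Ent}(\mu)$. Distinct elements of $\Sigma$ have squared distance at least $2/K$, so $\sum_\pi\mu(\pi)(1-\mu(\pi))\le K(1-|m|^2)$. The inequality $-x\log x\le\sqrt{x(1-x)}$ and Cauchy–Schwarz now give $0\le\mathrm{Ent}(\mu)\le\sqrt{MK(1-|m|^2)}$. Take expectations and apply Jensen's inequality. ∎

**Lemma A.3.** *Suppose $\beta L\le\theta+1$, and let constants depend on $\theta$.*

- *(a) On $[0,1]^L\times\{0\}$, each partial derivative of $\Xi(a,u)$ of order $n\in\{1,2,3\}$ is $O(\beta^{n-1})$.*
- *(b) Let $f$ be a first partial derivative of $\Xi$, restricted to $u=0$. If $A\in[0,1]^L$ has independent coordinates, then $\mathbb E(f(A)-f(\mathbb EA))^2=O(\beta)$.*

*Proof.* We show by induction on $n$ that every derivative $D$ of order $n$ satisfies $Dq_l=O(\beta^n)$. Let $k$ be the last layer whose variables occur in $D$, and suppose they occur $i\ge1$ times. For $l<k$, $Dq_l=0$. By (2) and the bounds of lower order, $Dq_k=O(\beta^i\beta^{n-i})$. For $l>k$, the chain rule gives

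$$Dq_l=(1+O(\beta))\,Dq_{l-1}+O(\beta^{n+1}).$$

Iterating $O(1/\beta)$ times proves the claim. Now $D\Xi$ is the sum of $\sum_la_lD[\xi(q_{l-1})]=O(L\beta^n)$ and at most $n$ terms that are $O(\beta^{n-1})$. This proves (a).

For (b), Efron–Stein gives $\operatorname{Var}f(A)=O(L\beta^2)$. Replace the coordinates of $A$ by their means one at a time, expanding to second order. This gives $\mathbb Ef(A)-f(\mathbb EA)=O(L\beta^2)$. ∎

**Lemma A.4.** *If $\Gamma,\Gamma_0\succeq\delta I$ have Cholesky factors $\Lambda,\Lambda_0$, then $\|\Lambda^{-1}-\Lambda_0^{-1}\|_F\le\delta^{-3/2}\|\Gamma-\Gamma_0\|_F$.*

*Proof.* Differentiate along the segment from $\Gamma_0$ to $\Gamma$. The matrix $Y=\Lambda^{-1}\dot\Lambda$ is lower triangular, and $Y+Y^\top=\Lambda^{-1}\dot\Gamma\Lambda^{-\top}$. Hence $\|Y\|_F\le\|\dot\Gamma\|_F/\delta$. The derivative of $\Lambda^{-1}$ is $-Y\Lambda^{-1}$, and $\|\Lambda^{-1}\|_{\rm op}\le\delta^{-1/2}$. ∎

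### A.2 Proof of Theorem 3.2

Fix $\lambda>\lambda_*$ and $\theta\ge1$, and put $\eta=1-\lambda_*^2/\lambda^2$. In Steps 1–4 we take $L=\lceil\theta/\beta\rceil$. Constants may depend on $N,K,\varphi,\lambda,\theta$, but not on $\beta,R,\delta$.

**Step 1: The schedule makes almost all routers nearly deterministic.** We claim that there is a constant $T_0$ such that, for all small $\beta$, some $1\le T\le T_0$ satisfies

$$\frac1L\sum_l(1-a^T_l)\le\frac{\log(2/\eta)}\theta.\tag{5}$$

The power series $\Xi(a)$ has nonnegative coefficients, and $F$ is nondecreasing. So $v^j$ and $a^j$ are coordinatewise nondecreasing in $j$. For any $T_0$, some $1\le T\le T_0$ therefore has

$$\beta\sum_l(a^{T+1}_l-a^T_l)\le(\theta+1)/T_0.$$

Write $a=a^T$ and $a^+=a^{T+1}$, and let $q_l$ be given by (2) with $u=0$. By the chain rule, $\partial_l\Xi(a)=\xi(q_{l-1})+p_l\psi(q_{l-1})$, where

$$p_L=0,\qquad p_{l-1}=p_l+\beta\big[a_l\big(\xi'(q_{l-1})+p_l\psi'(q_{l-1})\big)-p_l\big].$$

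This recursion shows that $0\le p_l\le C$. Define

$$\mathcal P(q,p)=v-\lambda^{-2}J(\lambda^2v)-pq,\qquad\text{where }v=\xi(q)+p\psi(q).$$

By Lemma A.2, $\mathcal P$ has a Lipschitz gradient on $[0,1]\times[0,C]$. At $(q_{l-1},p_l)$ we have $F(\lambda^2v)=a_l^+$, so at that point

$$\partial_p\mathcal P=a^+_l\psi(q_{l-1})-q_{l-1},\qquad\partial_q\mathcal P=a^+_l\big(\xi'(q_{l-1})+p_l\psi'(q_{l-1})\big)-p_l.$$

Thus $q_l-q_{l-1}=\beta\,\partial_p\mathcal P$ and $p_l-p_{l-1}=-\beta\,\partial_q\mathcal P$, up to errors $O(\beta(a_l^+-a_l))$. The leading terms in the change of $\mathcal P$ cancel, which leaves

$$\mathcal P(q_l,p_l)-\mathcal P(q_{l-1},p_{l-1})=O\big(\beta^2+\beta(a^+_l-a_l)\big).$$

The sum of these errors is $O(\beta+1/T_0)$. It is at most $\eta/2$ in absolute value for large $T_0$ and small $\beta$.

At the input, $\mathcal P(1,p_0)=1-\lambda^{-2}J(\lambda^2(1+p_0))\ge\eta$. At the output, (1) gives

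$$\mathcal P(q_L,0)\le\xi(q_L)\le q_L\le\exp\Big(-\beta\sum_l(1-a_l)\Big).$$

The last expression is therefore at least $\eta/2$, which proves (5). We run the algorithm with this $T$, and put $\Delta^j_l=v^j_l-v^{j-1}_l\in[0,C]$.

**Step 2: The exact law of the routers.** Let the seed $\omega$ consist of the standard Brownian bridges and one uniform variable for each sampled gate. The fields and their derivatives at all paths, and the noises $\zeta^j$, are linear functions of one standard Gaussian vector $G$.

Hence $z=\mathsf AG$ and $\Gamma=\mathsf A\mathsf A^\top\succeq\delta I$, where the rows of $\mathsf A$ in round $j$ depend only on $(\omega,w^1,\dots,w^{j-1})$. The same dependence holds for the rows of $\Lambda^{-1}$ and of $\Lambda^{-1}\mathsf A$, and the latter rows are orthonormal. By Lemma A.1, *$w$ is exactly standard Gaussian and independent of $\omega$*.

It follows that the $B_l$ are independent Brownian motions. The gates sampled in layer $l$ depend only on $(w^j_l)_j$ and on that layer's part of $\omega$, so they are independent across layers. For $(j,r)\ne(i,r')$ with $j\le i\le T+1$, the martingale property gives

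$$\mathbb E\langle\tau^{j,r}_l,\tau^{i,r'}_l\rangle=F(\gamma^{j-1}_l)=a^{j-1}_l.\tag{6}$$

Write $H(\sigma)=\langle\Phi(\sigma),G\rangle$ and $c=\mathsf A\Phi(\hat\sigma)$. The vector $c$ is the covariance of $z$ with $H(\hat\sigma)$ when all paths are treated as fixed. Since $\hat\sigma$ is a function of $(\omega,w)$, Lemma A.1 also gives

$$\mathbb EH(\hat\sigma)=\mathbb E\langle w,\Lambda^{-1}c\rangle.\tag{7}$$

**Step 3: Covariances.** Fix paths $\sigma,\tau$ and put $A_l=\langle\sigma_l,\tau_l\rangle$. Both probes satisfy

$$\begin{aligned}\mathrm{Cov}(h_l(\tau),H(\sigma))&=\partial_l\Xi(A)\,\bar\sigma_l+\chi_l(A)\,\bar\tau_l+O(\beta),\\ \mathrm{Cov}(h_l(\tau),h_k(\sigma))&=\mathbf 1\{k=l\}\,\partial_l\Xi(A)\,I_{\mathcal V}+O(\beta).\end{aligned}\tag{8}$$

Here $\chi_l=\partial\Xi/\partial u_l$ for the gradient probe, and $\chi_l=0$ for the switch probe.

For the gradient probe, differentiate $\Xi(a,u)$ using $\nabla_{\tau_l}a_l=\sigma_l$ and $\nabla_{\tau_l}u_l=\tau_l$. Lemma A.3(a) bounds the second derivatives of $\Xi$ by $O(\beta)$.

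For the switch probe, the same lemma gives

$$\mathrm{Cov}(H(\tau^{l\to\pi}),H(\sigma))=\Xi(A)+\langle\pi-\tau_l,\sigma_l\rangle\,\partial_l\Xi(A)+O(\beta).$$

Summing against $c_\Sigma\bar\pi$ gives the first line of (8). Apply that line to $\sigma^{k\to\pi'}$, which changes $\partial_l\Xi$ by $O(\beta)$. Summing against $c_\Sigma\bar\pi'^\top$ gives the second line.

Now average (8) over the sampled paths. By (6) and Lemma A.3(b), each pair of distinct samples from rounds $j\le i$ has $\partial_l\Xi(A)=v^j_l$ and $\chi_l(A)=\chi_l(a^{j-1})$, up to $O(\sqrt\beta)$ in $L^2$. Pairs of a sample with itself contribute $O(1/R)$.

The covariance block of $h^j_l$ and $h^i_l$ is thus $v_l^{\min(i,j)}I_{\mathcal V}$, up to $O(\sqrt\beta+1/R)$ in $L^2$. Each of the $O(L^2)$ blocks between different layers is $O(\beta)$. Taking differences between rounds, we obtain

$$\mathbb E\|\Gamma-\Gamma_0\|_F^2\le CL(\beta+R^{-2}),\qquad\Gamma_0=\mathrm{diag}\big((\Delta^j_l+\delta)I_{\mathcal V}\big).\tag{9}$$

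In the same way, $c=c_0+c_1+c_2$, where

$$(c_0)^j_l=\Delta^j_l\,\overline{\hat\sigma_l},\qquad(c_1)^j_l=o^j_l-o^{j-1}_l,\qquad\mathbb E|c_2|^2\le CL\beta.$$

Here $o^0_l=0$ and $o^j_l=\chi_l(a^{j-1})R^{-1}\sum_r\bar\tau^{j,r}_l$.

**Step 4: The expected response.** We insert this decomposition into (7). The round-$j$ part of $\Lambda^{-1}c_1$ is independent of $w^j$, so $c_1$ contributes zero. By Cauchy–Schwarz, $c_2$ contributes $O(L\sqrt{\beta/\delta})$.

For $c_0$, put $P=\Lambda^{-1}-\Gamma_0^{-1/2}$. Then

$$\mathbb E\langle w,Pc_0\rangle=\sum_{j,l,i,k}\Delta^i_k\,\mathbb E\big\langle w^j_l,\ P_{(j,l),(i,k)}\,\overline{\hat\sigma_k}\big\rangle.$$

When $k\ne l$, the vector $w^j_l$ is independent of the pair $(P_{(j,l),(i,k)},\hat\sigma_k)$, so the term vanishes. Only $O(L)$ terms remain. By Cauchy–Schwarz, Lemma A.4 and (9), their sum has absolute value at most

$$C\big(L\,\mathbb E\|P\|_F^2\big)^{1/2}\le CL\,\delta^{-3/2}(\sqrt\beta+1/R).$$

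For the main term, we use $0\le\sqrt\Delta-\Delta/\sqrt{\Delta+\delta}\le\sqrt\delta$ and $\sum_j(\Delta^j_l)^{1/2}w^j_l=B_l(\gamma^T_l)/\lambda$. With Lemma A.2, these give

$$\mathbb E\langle w,\Gamma_0^{-1/2}c_0\rangle=\frac1\lambda\sum_lJ(\gamma^T_l)+O(L\sqrt\delta).$$

The lower bound on $J$, the estimate (5) and Jensen's inequality now yield

$$\frac{\mathbb EH(\hat\sigma)}L\ge\frac{\lambda_*^2}\lambda-\frac2\lambda\sqrt{\frac{MK\log(2/\eta)}\theta}-C\Big(\sqrt\delta+\sqrt{\frac\beta\delta}+\frac{\sqrt\beta+1/R}{\delta^{3/2}}\Big).$$

Choose, in this order, $\lambda$ close to $\lambda_*$, $\theta$ large, $\delta$ small, $R$ large and $\beta_0$ small. The right side is then at least $\lambda_*-\varepsilon/2$ for all $\beta\le\beta_0$.

**Step 5: All depths and residual scales.** We may assume $\varepsilon<\lambda_*$. Cut the network into segments of length $L_0=\lceil\theta/\min(\beta,\beta_0)\rceil=O_\varepsilon(1/\beta)$, and process them in order. Two paths with a common prefix have $q=1$ at its end, and the fields of different layers are independent. Given the earlier choices, each segment is therefore a fresh copy of the model of depth $L_0$.

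Suppose $\beta\le\beta_0$. The algorithm earns at least $(\lambda_*-\varepsilon/2)L_0$ in expectation on each segment. Its budget is at most $T_0RML_0+1$ with switch probes, and at most $2T_0R+1$ with gradient probes. Breadth-first exhaustive search of each segment earns at least as much. It is one-pass and has budget at most $M^{L_0}$.

Suppose $\beta>\beta_0$. By (1), the map $q\mapsto(1-\beta)q+\beta a\psi(q)$ is nondecreasing in $q$ and nonincreasing in $\beta$. So the covariances of $H$ are nonincreasing in $\beta$, while its variances equal $L_0$. By Sudakov–Fernique, exhaustive search earns at least its value at $\beta_0$. Its budget $M^{L_0}$ is now a constant, so it serves for (a), (b) and (c).

On the fewer than $L_0$ leftover layers we use layer-wise competition, whose expected response is nonnegative. These layers reduce the bound by at most $\lambda_*L_0$, which is at most $\varepsilon L/2$ when $\beta L\ge C_\varepsilon$. ∎

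### A.3 Proof of Theorem 3.3

**Step 1: Freezing the token on short blocks.** Fix an integer $t\ge1$ and put $\rho=(1-\beta)^t$. If $t<L$, cut the network at the depths in $\{1,\dots,L-1\}$ that lie in one residue class modulo $t$. The class is deterministic and will be chosen later. There are at most $2L/t$ cuts. If $t\ge L$, make no cuts.

Depth $k=0$ and each cut $k$ start a block of layers $k+1,\dots,k+t_k$, with $t_k\le t$.

View $a_l$ and $q_l$ as kernels on paths, with products and functions acting entrywise. By the Schur product theorem, both $q_l$ and $q_l-(1-\beta)q_{l-1}=\beta a_l\psi(q_{l-1})$ are positive semidefinite. For $l$ in block $k$, this gives $q_{l-1}\succeq\rho q_k$. The same theorem then gives $\xi(q_{l-1})\succeq\xi(\rho q_k)$.

We may therefore write $Z_{l,i}=Y_{l,i}+Y'_{l,i}$, where all these centered Gaussian fields are independent and $Y_{l,i}$ has kernel $\xi(\rho q_k)$. Each $Y'_{l,i}$ has variance $1-\xi(\rho)\le\xi'(1)\beta t$. As there are $M^L$ paths,

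$$\mathbb E\max_\sigma\sum_l\langle\sigma_l,Y'_l(\sigma)\rangle\le\lambda_*L\sqrt{\xi'(1)\beta t}.\tag{10}$$

Within block $k$, the fields $Y$ depend only on the prefix $\nu$ of length $k$. Represent them as $G_k\phi_k(\nu)$, where $G_k$ is a standard Gaussian matrix of size $t_kN\times M^k$ and $|\phi_k(\nu)|^2=\xi(\rho)\le1$. Their contribution to $H(\hat\sigma)$ is at most

$$D_k=f\big(G_k\phi_k(\hat\sigma_{\le k})\big),\qquad f(y)=\max_{\pi\in\Sigma^{t_k}}\langle\pi,y\rangle.$$

The function $f$ is positively homogeneous and $\sqrt t$-Lipschitz, and its standard Gaussian mean is $bt_k$. In particular, $\mathbb ED_0\le bt_0$. Let $n_k\ge1$ be the number of opened prefixes of length $k$.

**Step 2: General traversals.** Fix a cut $k$. Give the traversal, as a seed, its own randomness, the fields $Y'$, and the matrices of all other blocks. Whenever it opens a prefix $\nu$ of length $k$, reveal all of $G_k\phi_k(\nu)$. Ancestors are opened first, so this information determines all of its observations.

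Apply Gram–Schmidt to the vectors $\phi_k(\nu)$ in the order of opening. Use an arbitrary new direction if a vector lies in the earlier span, and complete the basis after the traversal stops. By Lemma A.1, the images $w_1,w_2,\dots$ of this basis under $G_k$ are i.i.d. standard Gaussian. Moreover,

$$D_k\le\sqrt{\xi(\rho)}\,\Psi_{n_k},\qquad\Psi_n=\max_{c\in\mathbb R^n,\,|c|=1}f\Big(\sum_{r\le n}c_rw_r\Big).$$

Unit vectors satisfy $|x\otimes c-x'\otimes c'|^2\le|x-x'|^2+|c-c'|^2$. We can thus compare the process $\langle\pi,\sum_rc_rw_r\rangle$ with $\langle\pi,X\rangle+\sqrt{t_k}\langle c,X'\rangle$, for independent standard Gaussian $X,X'$. Sudakov–Fernique gives $\mathbb E\Psi_n\le bt_k+\sqrt{tn}$.

Since $\Psi_n$ is $\sqrt t$-Lipschitz in $(w_1,\dots,w_n)$, for $x\ge0$ we have

$$\mathbb P\big(\Psi_n>bt_k+\sqrt t\,(2\sqrt n+x)\big)\le\exp(-n/2-x^2/2).$$

Summing over $n$ and integrating over $x$ gives $\mathbb E\sup_n(\Psi_n-bt_k-2\sqrt{tn})_+\le2\sqrt t$. Hence

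$$\mathbb ED_k\le bt_k+4\sqrt t\,\mathbb E\sqrt{n_k}.$$

The budget implies that some residue class has $\sum_{\text{cuts }k}\mathbb En_k\le QL/t$. For that class, Cauchy–Schwarz and (10) yield

$$\frac{\mathbb EH(\hat\sigma)}L\le b+\lambda_*\sqrt{\xi'(1)\beta t}+6\sqrt{Q/t}.\tag{11}$$

Taking $t=\lceil\sqrt{Q/\beta}\rceil$ proves the first claim.

**Step 3: One-pass traversals.** For a cut $k$, the prefix $\hat\sigma_{\le k}$ is one of the $Mn_{k-1}$ children of the opened prefixes of length $k-1$. For a one-pass traversal, this set is determined by its own randomness and by $Z_1,\dots,Z_k$. It is therefore independent of $G_k$, and the maximal inequality gives

$$\mathbb ED_k\le bt_k+\mathbb E\sqrt{2t\log(Mn_{k-1})}.$$

Choose the residue class so that $\sum_{\text{cuts }k}\mathbb En_{k-1}\le QL/t$. Use $\log(Mn)\le\log(MQ)+n/Q$ and Cauchy–Schwarz. We obtain (11) with $1+\log(MQ)\le C\log(3Q)$ in place of $Q$, and choose $t$ accordingly. ∎

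### A.4 Proof of Theorem 3.1

Under layer-wise competition, the prefix entering layer $l$ is independent of the field $Z_l$. Each layer thus earns $b$ in expectation.

The bound $\lambda_*L$ is the maximal inequality for $M^L$ centered Gaussians of variance $L$. The bound $(b+C\sqrt{\beta L})L$ follows from Step 1 of Appendix A.3 with $t=L$, where there are no cuts. The lower bound follows from Theorem 3.2. ∎

### A.5 Proof of Proposition 2.1

We argue by induction on the layer, conditioning on all earlier weights. The hypothesis is that the Gram matrix of the finitely many states $x_{l-1}(\sigma)$ and their first gate derivatives converges in probability to $q_{l-1}$ and its corresponding derivatives.

**Step 1: Scores.** Fix one expert and list the states as $x^1,\dots,x^n$, with limiting inner products $q^{ij}$. By the law of large numbers,

$$\hat C_{ij}=\frac1d\sum_k\varphi(W^{\rm in}_kx^i)\varphi(W^{\rm in}_kx^j)\to\psi(q^{ij}).$$

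Given $W^{\rm in}$, the $d$ vectors $(g(x^i)_k)_{i\le n}$ are i.i.d. $\mathcal N(0,\hat C)$. Decompose the score as

$$\sqrt d\,\big(s(x^i)-\bar\kappa(1)\big)=\sqrt d\,\big(s(x^i)-\bar\kappa(\hat C_{ii})\big)+\sqrt d\,\big(\bar\kappa(\hat C_{ii})-\bar\kappa(1)\big).\tag{12}$$

By Lyapunov's theorem, the conditional law of the first term tends to a centered Gaussian with covariance $\mathrm{Cov}_{\psi(q^{ij})}(\kappa)$. The second term is a function of $W^{\rm in}$. By the same theorem and the delta method, it tends to a centered Gaussian with covariance $\bar\kappa'(1)^2\mathrm{Cov}_{q^{ij}}(\varphi^2)$.

The conditional limit laws are deterministic. Hence the two limits are independent of each other and of the earlier layers. Different experts are conditionally independent, so the scores have the stated limit.

Since $\kappa$ is 1-Lipschitz, the first term in (12) has conditional variance at most $\hat C_{ii}$. The second has absolute value at most $\sqrt d\,|\hat C_{ii}-1|$. Both terms are thus bounded in $L^2$.

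**Step 2: States.** We have $d^{-1}\langle g(x^i),g(x^j)\rangle\to\psi(q^{ij})$. The inner product of $g(x^i)/\sqrt d$ with an incoming state, or with the scaled output of another expert, is conditionally centered Gaussian with variance $O_P(1/d)$. It therefore tends to zero.

All scores tend to $\bar\kappa(1)>0$, so the weight of expert $i$ tends to $\sigma_{l,i}/\sqrt K$. Since $\alpha^2/K=\beta/(1-\beta)$, normalizing the new states gives (2).

**Step 3: Derivatives.** Let a dot denote a gate derivative. The vector

$$\dot g=d^{-1/2}W^{\rm out}\big(\langle\nabla\varphi(W^{\rm in}_kx),W^{\rm in}_k\dot x\rangle\big)_k$$

has the same form as $g$. The laws of large numbers in Step 2 therefore apply jointly to $g$ and $\dot g$.

Differentiate (12). The first term is again a normalized sum of $d$ conditionally i.i.d. centered variables. The second becomes $\bar\kappa'(\hat C_{ii})\sqrt d\,\dot{\hat C}_{ii}$. Here $\dot{\hat C}_{ii}$ is an average of i.i.d. variables, which are centered because $\langle x^i,\dot x^i\rangle=0$. The two central limit theorems of Step 1 thus apply jointly to the scores and their derivatives.

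In particular, $\dot s=O_P(d^{-1/2})$, so in the limit the mixing weights vary only through the offsets. Every limiting inner product and covariance is a Gaussian expectation of the derivative of the corresponding integrand in Steps 1 and 2. The polynomial bounds allow differentiation under the expectation, so these limits are the derivatives of the earlier ones. The chain rule through the normalization completes the induction. ∎
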